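# Multi-hop recall without layer looping

Claude

*Autonomous unpublished manuscript*

## Abstract

A language model that answers multi-hop questions from memory must use the same facts at several stages of one forward pass. *Does a model without weight sharing need a new copy of its facts for each hop?* Eyuboglu et al. (2024) showed that a looped model answers $q$-hop queries over a knowledge graph with $E$ entities, $R$ relations and $T=ER$ triples using $\tilde O(T)$ parameters. They conjectured that a standard model needs $\Omega(qT)$. We disprove this conjecture. In their setting, with real-valued activations and weights of logarithmic length, a standard model needs only $O(T)+\tilde O(E)$ parameters for every $q$, and each triple occupies exactly one weight. If activations are also limited to logarithmic precision, then $\tilde O\big(T(1+\min\{q,\sqrt{E/R},E/q\})\big)$ parameters suffice. This is $\tilde O(T)$ whenever $R\ge E$ or $q\ge E$. For $q\le\max\{R,T^{1/4}\}$ we prove a matching lower bound for models that store whole copies of the graph, relation by relation, and are otherwise unrestricted.

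## 1. Introduction

To name the employer of a person's spouse, a model has to retrieve one fact and use it as the key for another. In a standard transformer, the layer that supplied the first fact has already run by the time the second key is known. This suggests that facts must be repeated across layers (Johnston & Belrose, 2025).

Eyuboglu et al. (2024) made the suggestion precise for knowledge graphs whose $R$ relations are permutations of $E$ entities. For $q$-hop queries, they built a standard model with $\tilde O(qT)$ parameters and a looped model with $\tilde O(T)$. They proved an $\Omega(qT)$ lower bound for *relation product models*, in which each layer applies stored products of relations to the current entity, and conjectured the same bound for all standard models. *How many parameters does a standard model really need?*

We show that it needs far fewer, for two reasons.

1. *Weights are already shared across tokens.* The intermediate entities of a query are unknown at the start, but its relations are known. Every token can therefore read its entire relation from a single stored copy of the graph.
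2. *Composition does not depend on the graph.* Once the relations are in the residual stream, a sorting network can multiply them. Tokens can divide this work, which keeps the model narrow.

Our contributions are:

- A standard model with $O(T)+\tilde O(E)$ parameters in exact arithmetic. It matches both the looped model and the counting lower bound, up to logarithmic factors (Theorem 5.1).
- A tradeoff between size and precision, which refutes the conjecture by a polynomial factor even at logarithmic precision (Theorem 5.2).
- A lower bound on the number of layers that must depend on the graph. In a natural class of models, it shows that the redundancy factor $\min\{q,1+\sqrt{E/R}\}$ is optimal for $q\le\max\{R,T^{1/4}\}$ (Theorem 5.3 and Corollary 5.4).

The closest earlier construction is the automaton shortcut of Liu et al. (2023), from which we take the idea of composing whole tables in the residual stream. Written with dense matrices, it spends at least order $E^3$ parameters on composition. Appendix A discusses this and other related work.

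## 2. Preliminaries

We use the standard architecture of Eyuboglu et al. (2024, Appendix B.2). A layer of width $d$ maps $\boldsymbol x\in\mathbb R^{N\times d}$ to $\boldsymbol z$ through one softmax attention head and one gated linear unit (GLU):

$$
\boldsymbol y=\boldsymbol x+\operatorname{softmax}\!\Big(\tfrac1{\sqrt d}\,\boldsymbol{xQ}(\boldsymbol{xK})^\top+\boldsymbol B\Big)\boldsymbol{xV},\qquad
\boldsymbol z[i]=\boldsymbol y[i]+\sum_{u=1}^{d'}\operatorname{ReLU}\big(f_u(\boldsymbol y[i])\big)\,f'_u(\boldsymbol y[i])\,\boldsymbol o_u .
$$

Here $\boldsymbol Q,\boldsymbol K,\boldsymbol V$ are $d\times d$ matrices. *Hidden unit* $u$ consists of two affine functions $f_u,f'_u$ and an output vector $\boldsymbol o_u\in\mathbb R^d$. Each layer has its own weights and its own hidden width $d'$.

**Parameters.** A layer has $3d^2+(3d+2)d'$ parameters. We count all of them, including zeros. As in the original definition, the bias $\boldsymbol B$ replaces positional embeddings and is not counted. It may not depend on the graph, and we use it only to tell each token its position.

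**Precision.** The original definition uses *exact arithmetic* over the reals. We also consider *precision $p$*, in which the representable numbers are the multiples of $2^{-p}$ in $[-2^p,2^p]$. Weights must be representable. Each entry of $\boldsymbol y$, each hidden activation and each entry of $\boldsymbol z$ is evaluated and then rounded to the nearest representable number.

We write $[n]=\{0,\dots,n-1\}$ and take $\log$ to base two.

## 3. Load-and-Compose Models

Our models are standard models with a particular choice of weights. They use no loops, experts, generated tokens or padding tokens.

**Loading.** The table of each relation is cut into *pages* of $m$ entries. A hidden unit recognizes a page number and writes entries of that page into the residual stream. Different tokens can request different pages from the same layer, so one *load* costs $O(T)$ parameters and delivers $qm$ facts.

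**Composing.** A *team* of $E/m$ tokens has room for one permutation. Each team multiplies the relations in its own segment of the query, and then the teams combine their results. The teams work simultaneously, so $O(E/m)$ loads suffice however long the query is.

**Packing.** If a coordinate carries $h$ bits, a page fits in width $\tilde O(m/h)$ and can be processed in $\tilde O(h)$ layers. The total cost is $\tilde O\big(\frac Em(T+m^2/h)\big)$. Our bounds come from choosing $m$ and $h$, and from loading only once when the whole graph fits in the residual stream.

## 4. Knowledge Graph Learning

**Knowledge graphs.** A *matching graph* $\mathcal G(E,R,T)$ consists of permutations $\pi_r$ of $[E]$, one for each $r\in[R]$. Its $T=ER$ triples are $(x,r,\pi_r(x))$.

**Queries.** A *$q$-hop path query* is a tuple $(e,r_0,\dots,r_{q-1})$. Its answer is $\pi_{r_{q-1}}\circ\dots\circ\pi_{r_0}(e)$.

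**Encoding.** We use the flattened encoding of Eyuboglu et al. (2024, Appendix B.3), which has $N=q$ tokens. Token $i$ contains the codes of the head, relation and tail of hop $i$, padded with zeros. The head of token $0$ is $e$. All other heads and all tails are variables. Codes are distinct vectors in $\{-1,1\}^{\lceil\log c\rceil}$, fixed independently of the graph, where $c\ge E+R+q$ is the vocabulary size.

**Evaluation.** On every query, the model must write the code of the answer in designated coordinates of the last token.

Throughout, $R,q\ge2$ and $E\ge\log c$. The notations $\tilde O,\tilde\Omega,\tilde\Theta$ hide fixed powers of $\log c$.

## 5. Bounds on Model Size for Knowledge Graph Learning

All proofs are in Appendix B. We start in the setting of the conjecture.

**Theorem 5.1.** *For every matching graph $\mathcal G(E,R,T)$ and every $q$, a standard model with*
$$O(T)+\tilde O(E)$$
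*parameters answers all $q$-hop path queries in exact arithmetic. Its weights are integers of $O(\log c)$ bits. Each triple is stored in exactly one weight, and no other weight depends on the graph.*

The $\Omega(qT)$ conjecture therefore fails for every $R$, once $q$ exceeds a fixed power of $\log c$. Counting shows that $\Omega(T\log E/\log c)$ weights of this length are necessary (Lemma B.6). So Theorem 5.1 is optimal up to a constant factor when $c=E^{O(1)}$ and $R$ exceeds a fixed power of $\log c$, and up to logarithmic factors always.

This model has short weights, but its activations have $O(E)$ bits. The next theorem shows that the conjecture fails without long activations too.

**Theorem 5.2.** *There is a constant $C_0$ such that, for every matching graph $\mathcal G(E,R,T)$, every $q$ and every $p\ge C_0\log c$, a standard model with*
$$\tilde O\Big(T+\min\Big\{qT,\;E\sqrt{T/p},\;\frac{ET}{qp}\Big\}\Big)$$
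*parameters answers all $q$-hop path queries at precision $p$. Its weights are integers of $O(\log c)$ bits.*

At logarithmic precision, the bound is $\tilde O(T)$ for all $q$ if $R\ge E$. If $R\le E$, it has four regimes.

| Number of hops | Parameters, up to logarithmic factors |
|---|---|
| $q\le\sqrt{E/R}$ | $qT$ |
| $\sqrt{E/R}\le q\le\sqrt T$ | $T\sqrt{E/R}$ |
| $\sqrt T\le q\le E$ | $TE/q$ |
| $q\ge E$ | $T$ |

For example, $E=R=q=n$ takes $\tilde O(n^2)$ parameters, against the conjectured $\Omega(n^3)$. With $R=2$ and $E=q=n$ it takes $\tilde O(n)$, against $\Omega(n^2)$. The bound eventually decreases with $q$ because a longer query supplies more tokens to hold the graph. These results are consistent with the lower bound for relation product models, since our models form their products in the activations.

We next ask whether the remaining redundancy is needed. A *family* assigns a model to every matching graph with given $E$ and $R$, using the same layer shapes and biases for all graphs. It is *separable with $\rho$ memory layers* if:

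- only the GLU weights in $\rho$ fixed layers depend on the graph; and
- each hidden unit in those layers is assigned a fixed relation $r$, and its weights are an arbitrary function of $\pi_r$.

A separable family is *copy-based* if each memory layer has $\Omega(T)$ parameters, as it does when it lists all the triples. The standard construction of Eyuboglu et al. is copy-based. These definitions put no limit on depth or on what the activations represent.

**Theorem 5.3.** *Let $E_q=\min\{E,T/q\}$. Suppose a separable family of width $d$, with at most $c^3$ hidden units per layer, answers all $q$-hop path queries at precision $p\ge\log c$. Then its number of memory layers is*
$$\rho=\Omega\Big(\frac1{\log^2c}\,\min\Big\{q,\frac{E_q}{dp}\Big\}\Big).$$

To prove this, we embed a switching network in the graph and turn each memory layer into two rounds of communication. Extra width can replace memory layers, but it costs $d^2$ parameters per layer. Balancing the two costs recovers our upper bound.

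**Corollary 5.4.** *Let $C_0\log c\le p=O(\log c)$ and $q\le\max\{R,T^{1/4}\}$. The smallest copy-based family that answers all $q$-hop path queries at precision $p$ has*
$$\tilde\Theta\Big(T\cdot\min\big\{q,\;1+\sqrt{E/R}\big\}\Big)$$
*parameters.*

## 6. Conclusion

For path queries, sharing weights across tokens can replace sharing them across layers. In exact arithmetic, looping saves at most a polylogarithmic factor in parameters. At logarithmic precision it saves at most a factor $\tilde O(1+\min\{q,\sqrt{E/R},E/q\})$.

Our matching lower bound covers copy-based families only. It does not cover hidden units that mix relations, or a copy of the graph spread over many small layers. Whether Theorem 5.2 is optimal for all standard models remains open. We have not optimized logarithmic factors, and we make no claim that training finds these weights.

## A. Extended Related Work

**Multi-hop recall.** Ravfogel et al. (2026) study the same task. Without chain of thought, their constructions use either $q$ layers of MLP width $O(T)$ or embeddings of dimension $\tilde O(R^q)$. Their counting lower bound does not exceed the description length of the graph. Yao et al. (2025) prove a depth-width tradeoff under a restriction on attention patterns. Kohli et al. (2026) study experimentally how looping affects generalization on multi-hop queries, which our results do not address.

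**Storing facts.** Nichani et al. (2024), Dugan et al. (2025) and Garcia et al. (2026) give near-optimal or optimal constructions for single-hop storage. Our concern is how often that storage must be repeated.

**Shortcuts and parallel computation.** Liu et al. (2023) simulate an $E$-state semiautomaton for $q$ steps by embedding each symbol as its transition table and composing tables by doubling. They use depth $O(\log q)$, embedding dimension $O(E)$ and MLP width $O(E^2)$. In their architecture, this already gives $o(qT)$ parameters when $q$ is a large enough polynomial in $E$, though not below $q\approx E^2/R$. We keep the doubling step. We reduce its cost by sorting, by splitting tables among tokens, by reloading and by packing. Sanford et al. (2024) relate transformers to massively parallel computation, and Proposition B.3 is a simulation in that spirit. Extracting many bits from one number is a classical technique (Bartlett et al., 1998; Vardi et al., 2022). Those works put the long numbers in the weights, whereas ours occur only in the activations.

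**Pointer chasing.** Round lower bounds for pointer chasing have a long history; see Nisan & Wigderson (1993). We need a communication bound that grows with both the number of entities and the number of hops. We obtain it from the lifting theorem of Chattopadhyay et al. (2021) and the commutator technique of Barrington (1989) and Ben-Or & Cleve (1992).

## B. Theoretical Analysis

### B.1. Summary of results

Appendix B.2 defines a small parallel programming language and compiles it into standard models. Appendix B.3 writes programs for path queries and proves Theorems 5.1 and 5.2. Appendix B.4 proves the lower bounds.

In B.2 and B.3, let $w$ be the power of two with $8\log c\le w<16\log c$. By adding entities that every relation fixes, we may assume that $E$ is a power of two and $E\ge w$. This multiplies $E$ and $T$ by at most $16$. The added entities never occur in an input or an output, so they need no codes. All indices below fit in $w$ bits. We list the graph in one table,
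$$M[rE+x]=\pi_r(x).$$

### B.2. Primitives

**Definition B.1 (Array program).** Let $m\le E$ be a power of two. There is a *cell* $(i,j)$ for each token $i\in[q]$ and each $j\in[m]$. A cell has a constant number of $w$-bit registers. Initially it holds $i$, $j$ and $r_i$, and the cells of token $0$ also hold $e$. A *program* is a sequence of steps, independent of the graph and the query, which all cells execute simultaneously. There are four kinds of step.

- `compute`: each cell applies the same sequence of $w^{O(1)}$ NAND instructions to its own bits and the constants $0,1$.
- `swap`$_t$, for $2^t<m$: cell $(i,j)$ receives a specified register of cell $(i,j\oplus2^t)$.
- `fetch`: cell $(i,j)$ receives a specified register of cell $(a_i,j)$, where $a_i\in[q]$.
- `load`: cell $(i,j)$ receives $M[a_im+j]$, where $a_i\in[T/m]$ is a page number.

The address $a_i$ is read from a register that must have the same value in all cells of token $i$. The output is a specified register of cell $(q-1,0)$.

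By the schoolbook algorithms, one `compute` step can add, multiply, shift, compare or conditionally copy words.

**Definition B.2 (Teams).** Suppose $s=E/m\le q$. For $a<\lfloor q/s\rfloor$, *team $a$* consists of tokens $as,\dots,as+s-1$. The *rank* of cell $(i,j)$ in its team is $(i\bmod s)m+j\in[E]$. A team *holds* a permutation $\sigma$ if, for every $x$, its cell of rank $x$ has $\sigma(x)$ in a specified register.

Tokens that have no use for a given `fetch` or `load` use address $0$ and discard the result.

**Proposition B.3.** *Let $w\le h\le m\le E$ be powers of two. An array program with $S$ steps, of which $\Lambda\ge1$ are loads, can be implemented by a standard model with*
$$O(\Lambda T)+\tilde O\big((Sm+E)\,m/h\big)$$
*parameters, all integers of $O(\log c)$ bits. The model is correct in exact arithmetic and at every precision $p\ge Ch$, where $C$ is a constant. Each triple is stored in exactly $\Lambda$ weights, and no other weight depends on the graph. If $h=w$, the resulting family is copy-based.*

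*Proof.* Put $g=m/h$. The model has width $d=\Theta(gw)$.

1. **Local operations.** Set $\boldsymbol V=0$. A layer with $O(d)$ hidden units can then overwrite any set of coordinates, each with a sum of $O(1)$ terms $\operatorname{ReLU}(f)f'$ for affine $f,f'$. The old value $x$ of a coordinate is cancelled by the term $\operatorname{ReLU}(1)\cdot(-x)$. This provides affine maps, the product of a bit and a number, NAND, and the comparison of integers
$$\mathbf 1[x\ge y]=\operatorname{ReLU}(x-y+1)-\operatorname{ReLU}(x-y).$$
Each such layer has $O(d^2)$ parameters. With $O(w)$ of them we can split $w$-bit integers into bits, by comparing with and subtracting $2^{w-1},\dots,2^0$ in turn.

2. **Copying bits between tokens.** Suppose each token has a target whose attention score exceeds all its other scores by at least $\ln(8q)$. The other tokens then receive total weight at most $1/8$. Let $\boldsymbol V$ copy some coordinates that are bits at every token into scratch coordinates that are zero, and write nothing elsewhere. Each resulting value $y$ is within $1/4$ of the target's bit, even after rounding. The GLU overwrites it with
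$$\operatorname{ReLU}(4y-1)-\operatorname{ReLU}(4y-2),$$
which equals that bit exactly.

3. **Input and output.** For codes $\boldsymbol u,\boldsymbol v$ of length $\ell$, we have $\operatorname{ReLU}(\langle\boldsymbol u,\boldsymbol v\rangle-\ell+1)=\mathbf 1[\boldsymbol u=\boldsymbol v]$. So one layer with at most $E+R$ hidden units writes the bits of $r_i$ at token $i$, the bits of $e$ at token $0$, and a flag that is $1$ at token $0$ and $0$ elsewhere.

   To give token $i$ the $t$-th bit of $i$, copy the flag from token $0$ if that bit is $1$, and from token $1$ otherwise. This is item 2 with $\boldsymbol Q=\boldsymbol K=0$, and with $\boldsymbol B$ equal to $\lceil\ln(8q)\rceil$ at the targets and zero elsewhere.

   A similar lookup layer at the end converts the bits of the answer to its code. The two lookup layers have $O(d^2+(E+R)d)$ parameters.

4. **Layout.** Write $j=\alpha g+\gamma$, with *row* $\alpha\in[h]$ and *lane* $\gamma\in[g]$. For each lane and each of the $O(w)$ bit positions in a cell, one coordinate stores
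$$x=\sum_{\alpha\in[h]}\beta_\alpha2^{h-1-\alpha},$$
where $\beta_\alpha$ is that bit in row $\alpha$. The other coordinates hold $O(gw)$ scratch values, the bits of $i$, the constant $1$, and $H=2^{h-1}$. We compute $H$ by repeated doubling, so it is not a weight.

   A *rotation* reads the front bit $\beta=\mathbf 1[x\ge H]$ and then sets
$$x\leftarrow2x-2\beta H+\beta'.$$
The new bit $\beta'$ is $\beta$ unless we choose to change it. A *sweep* consists of $h$ rotations of all these coordinates. It exposes the rows in order as unpacked bits, lets us modify each, and returns every row to its place. One sweep initializes the registers, because the bits of $j$ are constants for a given row and lane.

5. **`compute` and `swap`.** For `compute`, make one sweep and apply the NAND instructions to each exposed row, in all lanes at once.

   For `swap`$_t$ with $2^t<g$, partners lie in the same row, so we copy between lanes during a sweep. Otherwise partners lie in the same lane, $\delta=2^t/g$ rows apart. Make two copies of the source register's coordinates. Rotate one $\delta$ times and the other $h-\delta$ times. Their rows $\alpha$ now contain the old rows $\alpha+\delta$ and $\alpha-\delta$ modulo $h$. During a sweep, take whichever of these is row $\alpha\oplus\delta$.

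6. **`fetch`.** Make one sweep. In each row the bits of $a_i$ are exposed. Let the key of token $i$ be the $\pm1$ binary expansion of $i$. Let its attention query be the $\pm1$ expansion of $a_i$, multiplied by $\lceil\sqrt d\rceil\lceil\ln(8q)\rceil$. Token $a_i$ then has the score gap required in item 2, which copies the $gw$ exposed source bits.

7. **`load`.** Make one sweep, and insert a memory layer at the start of each group of $w$ rows. For each page $a\in[T/m]$ this layer has one hidden unit, with activation
$$\operatorname{ReLU}\big(1-\operatorname{Hamming}(a_i,a)\big)=\mathbf 1[a_i=a].$$
The Hamming distance to the constant $a$ is affine in the bits of $a_i$. The unit's output weights are the $gw$ integers $M[am+j]$ for the cells $j$ in this group of rows. They are written to scratch coordinates that were set to zero. As each of the rows comes up, we split its $g$ integers into bits and store them.

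   Thus one load uses $h/w$ memory layers, and each entry of $M$ appears in exactly one of their weights. Their GLUs have $O\big(\frac hw\cdot\frac Tm\cdot d\big)=O(T)$ parameters in total. Since $m$ divides $E$, each page belongs to a single relation, so the family is separable. If $h=w$, each memory layer contains all of $M$.

Apart from the GLUs of the memory layers and the two lookups, the initialization and each step use $\tilde O(h)$ layers of $O(d^2)$ parameters. That is $\tilde O(m^2/h)$ parameters per step. For the lookups, $Ed=\tilde O(Em/h)$ and $Rd=O(Rm)=O(T)$. Adding these gives the stated count.

All weights are integers of $O(\log c)$ bits. Outside item 2, all stream entries and hidden activations are integers of magnitude $2^{O(h)}$, so rounding leaves them unchanged when $p\ge Ch$. In item 2, the hidden activations are representable whenever $y$ is, so the correction is exact. ∎

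**Proposition B.4.** *If each team holds two permutations $\sigma,\tau$, then $O(\log^2E)$ steps without loads make each team hold its $\tau\circ\sigma$.*

*Proof.* The bitonic network of Batcher (1968) sorts $E$ records in $O(\log^2E)$ stages. Each stage pairs rank $x$ with rank $x\oplus2^t$ for a fixed $t$, and at most two bits of $x$ determine which of the pair keeps the smaller key. If $2^t<m$, a cell gets its partner's record by `swap`. Otherwise it uses `fetch` from token $i\oplus(2^t/m)$, which is in the same team. So each stage takes $O(1)$ steps.

Place the record $(\sigma(x),x)$ at rank $x$ and sort by first entry. Rank $y$ now has $(y,\sigma^{-1}(y))$, and it still has $\tau(y)$ in another register. Form $(\sigma^{-1}(y),\tau(y))$ and sort again. Rank $x$ now has $(x,\tau(\sigma(x)))$. ∎

### B.3. Upper Bounds for Path Queries

**Proposition B.5.** *Let $m\le E$ be a power of two and let $s=E/m$. All $q$-hop path queries can be answered by an array program with:*

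*(a) $\tilde O(q)$ steps and $q$ loads;*

*(b) $\tilde O(s)$ steps and at most $2s$ loads if $s\le q$, and with just one load if $s=1$;*

*(c) $\tilde O(s)$ steps and one load, if $qm\ge T$.*

*Proof.* A token whose cells all know an index $j^*$ can *select* a register of cell $j^*$, that is, copy it to all its cells. The other cells set their copies to zero. Then $\log m$ swaps, each followed by a bitwise OR, spread the value.

(a) Every token fetches $x=e$ from token $0$. For $t=0,\dots,q-1$, it fetches $r_t$ from token $t$, loads page $\lfloor(r_tE+x)/m\rfloor$, and selects entry $x\bmod m$. That entry is $\pi_{r_t}(x)$, and it becomes the new $x$.

(b) Let $\kappa=\lfloor q/s\rfloor$ and $\lambda=\lceil q/\kappa\rceil$. Since $q<2\kappa s$, we have $\lambda\le2s$. If $s=1$, then $\lambda=1$. Team $a$ is responsible for the segment of hops $a\lambda,\dots,a\lambda+\lambda-1$. Hops numbered $q$ or higher act as the identity.

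Each team starts with the identity permutation and processes its hops in order. For hop $i<q$, its tokens fetch $r_i$ from token $i$, and its $u$-th token loads page $r_is+u$, for $u\in[s]$. The team now holds $\pi_{r_i}$ and composes it onto its running product by Proposition B.4. After $\lambda$ loads and $\tilde O(\lambda)$ steps, team $a$ holds the product $\sigma_a$ of its segment.

Next, for $t=0,\dots,\lceil\log\kappa\rceil-1$, every team $a\ge2^t$ fetches the permutation of team $a-2^t$ and sets $\sigma_a\leftarrow\sigma_a\circ\sigma_{a-2^t}$. By induction, after round $t$ team $a$ holds the ordered product of segments $\max\{0,a-2^{t+1}+1\},\dots,a$. The last team therefore ends with the product of all $q$ relations.

Finally, every token fetches $e$ from token $0$, fetches the part of that product held by token $(\kappa-1)s+\lfloor e/m\rfloor$, and selects entry $e\bmod m$.

(c) Here $s\le T/m\le q$. First, each token $i<T/m$ loads page $i$ into a register that is never overwritten. Then run program (b), replacing each load by a fetch of that register with the same address. ∎

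*Proof of Theorem 5.1.* Take $m=h=E$. Program (b) has $\tilde O(1)$ steps and one load. Proposition B.3 gives $O(T)+\tilde O(E)$ parameters and the claims about the weights. ∎

*Proof of Theorem 5.2.* Take $C_0=16C$, and let $h$ be the largest power of two with $h\le E$ and $Ch\le p$. Then $h\ge w$. If $h=E$, the model of Theorem 5.1 works at precision $p$ and we are done. Otherwise $h=\Theta(p)$, and we treat the three terms of the minimum in turn.

*First term.* Compile program (a) with both $m$ and $h$ replaced by $w$. This gives $\tilde O(qT)$ parameters.

*Second term.* Let $m$ be the largest power of two not exceeding $\min\{E,\sqrt{Th}\}$. Then $m\ge h$, and
$$\frac{ET}m=O\big(T+E\sqrt{T/h}\big),\qquad\frac{Em}h\le E\sqrt{T/h}.$$
If $E/m\le q$, program (b) compiles to $O(ET/m)+\tilde O(Em/h)$ parameters, as required. Otherwise $qT<ET/m$, and the first model is already small enough.

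*Third term.* Suppose $q\ge R$, and let $m$ be the least power of two with $m\ge\max\{h,T/q\}$. Since $T/q\le E$, we have $m\le E$. Program (c) compiles to
$$O(T)+\tilde O(Em/h)=\tilde O\big(T+ET/(qh)\big)$$
parameters. If instead $q<R$, then
$$T+\frac{ET}{qp}\ge T+\frac{E^2}{p}\ge2E\sqrt{T/p},$$
so the bound follows from the second term. ∎

### B.4. Lower Bounds for Path Queries

We first record the usual counting bound; compare Eyuboglu et al. (2024, Lemma B.18) and Ravfogel et al. (2026, Theorem 4.2).

**Lemma B.6.** *A family that answers all $q$-hop path queries contains at least $(E!)^{R-1}$ distinct models. If its weights have $O(\log c)$ bits, it has $\Omega(T\log E/\log c)$ parameters.*

*Proof.* Let $\pi_0$ be the identity. The query $(x,r,0,\dots,0)$ then has answer $\pi_r(x)$, so the model determines the other $R-1$ permutations. Finally, $(R-1)\log E!=\Omega(T\log E)$. ∎

In particular, a correct separable family has $\rho\ge1$.

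**Parallel decision trees.** A parallel decision tree reads an input $z\in\{0,1\}^n$ in rounds. In each round it queries a set of bits, chosen from the earlier answers. We use the following result, specialized to the inner product modulo two, whose discrepancy on $b$-bit inputs is at most $2^{-b/2}$.

**Theorem B.7** (Chattopadhyay et al., 2021, Theorem 4.1). *There is a constant $C_1$ such that the following holds for $n\ge2$ and $b\ge C_1\log n$. Alice holds $x_1,\dots,x_n\in\{0,1\}^b$ and Bob holds $y_1,\dots,y_n\in\{0,1\}^b$. For every deterministic protocol with $\nu$ rounds and $\Gamma$ bits of communication, there is a deterministic parallel decision tree with at most $\nu$ rounds and $O(\Gamma/b)$ queries in total. On input $z$, it outputs the protocol's transcript on some input satisfying $\langle x_i,y_i\rangle\equiv z_i\pmod 2$ for all $i$.*

**Butterfly chains.** Let $W=2^k\ge4$. A *butterfly* acts on wires $u\in\{0,1\}^k$ in $k$ stages. Stage $t$ has one *switch* for each value of $u_{-t}$, the string $u$ with bit $t$ removed. The stage flips $u_t$ if that switch is set to $1$.

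For each entrance and each exit of a butterfly there is exactly one possible path between them. Passing through a given switch fixes $k-1$ of the $2k$ bits of the entrance and exit. So each switch lies on $2W$ of the $W^2$ paths.

Put $D$ butterflies in series. Let $F(z)$ be the wire that $0^k$ reaches when the switches are set according to $z$.

**Lemma B.8.** *If a parallel decision tree computes $F$ with at most $\nu$ rounds and $Z$ queries, then $D\le\nu+8Z/W$.*

*Proof.* Suppose $D>\nu+8Z/W$. Call a path through a butterfly *free* if none of its switches has been queried. Call an entrance *good* if at least $W/2$ free paths start there. Call a butterfly *light* if at most $W/8$ of its switches have been queried. In a light butterfly at most $W^2/4$ paths are not free, so fewer than $W/2$ entrances fail to be good.

An adversary maintains a partial assignment that covers all queried switches, and an index $i$, with two properties:

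1. All switches before butterfly $i$ are assigned, and they carry $0^k$ to a good entrance $v$ of butterfly $i$.
2. In butterflies $i,\dots,D$, only queried switches are assigned.

Both hold initially with $i=1$.

When the tree announces its next set of queries, let $j>i$ be the first butterfly that is light, counting the new queries. Such a $j\le D$ exists. Otherwise every butterfly would either be one of the at most $\nu$ values taken by $i$ so far, or be one of the at most $8Z/W$ butterflies that are not light.

Assign all remaining switches strictly between butterflies $i$ and $j$ arbitrarily. This fixes a bijection from the exits of $i$ to the entrances of $j$. At least $W/2$ paths from $v$ were free before the announcement. They have distinct exits, and by property 2 their switches are unassigned. Fewer than $W/2$ entrances of $j$ fail to be good after the announcement, so one of these paths leads to a good entrance. Set its switches so that the path is followed. Assign the rest of butterfly $i$ and the remaining new queries arbitrarily, answer the tree, and put $i\leftarrow j$. Both properties hold again.

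When the tree stops, at least two free paths start at $v$. Choose two completions of the assignment that follow these paths and agree outside butterfly $i$. The later butterflies apply the same bijection in both, so $F$ takes different values on them. The tree gives the same output on both, a contradiction. ∎

*Proof of Theorem 5.3.* Since $\rho\ge1$, we may assume $E_q\ge48$. Put
$$\mu=\Big\lceil\frac q{2\lfloor R/2\rfloor}\Big\rceil\le3\max\{1,q/R\},$$
so that $E/\mu\ge E_q/3$. Let $W=2^k$ be the largest power of two with $2W\mu\le E$. Then $W\ge E_q/12\ge4$. Set
$$b=\lceil2C_1\log c\rceil,\qquad D=\lfloor q/(4bk)\rfloor.$$
If $D=0$, then $q=O(\log^2c)$ and the claim again follows from $\rho\ge1$. Otherwise $D=\Omega(q/\log^2c)$. A chain of $D$ butterflies has $n=DkW/2$ switches, and $2\le n\le qE\le c^2$. Hence $b\ge C_1\log n$.

For each switch, give Alice a string $x\in\{0,1\}^b$ and Bob a string $y\in\{0,1\}^b$. The switch is set to $\langle x,y\rangle\bmod2$. We show that the family yields a protocol for $F$.

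1. **From switches to permutations.** Let $U=\{0,1\}^k\times\{0,1\}$, with elements $(u,a)$. Consider stage $t$ of a butterfly, and let $x,y$ be the strings of the switch named by $u_{-t}$. For each $l\in[b]$, apply these four maps in order:
$$a\leftarrow a\oplus x[l],\qquad u_t\leftarrow u_t\oplus a\,y[l],\qquad a\leftarrow a\oplus x[l],\qquad u_t\leftarrow u_t\oplus a\,y[l].$$
None of them changes $u_{-t}$, and each is a permutation of $U$. Together they restore $a$ and add $(a\oplus x[l])y[l]\oplus a\,y[l]=x[l]y[l]$ to $u_t$. So these $4b$ maps implement the stage.

   The whole chain is thus a sequence $\sigma_0,\sigma_1,\dots$ of $4bkD\le q$ permutations of $U$. Alice knows those of even index and Bob knows those of odd index. Let all later $\sigma_i$ be the identity.

2. **From permutations to a graph.** Identify $U\times[\mu]$ with $2W\mu$ of the entities, and let every relation fix the others. For $j<\lfloor R/2\rfloor$ define
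$$\pi_{2j}(v,t)=\big(\sigma_{2(j\mu+t)}(v),\;t\big),\qquad\pi_{2j+1}(v,t)=\big(\sigma_{2(j\mu+t)+1}(v),\;t+1\bmod\mu\big).$$
If $R$ is odd, the last relation is the identity. This is a matching graph in which Alice knows the even relations and Bob knows the odd ones.

   Consider the fixed query that starts at $((0^k,0),0)$ and follows the first $q$ letters of the word $(0\,1)^\mu(2\,3)^\mu\cdots$. This word has $2\mu\lfloor R/2\rfloor\ge q$ letters. The query applies $\sigma_0,\dots,\sigma_{q-1}$ in order, so its answer determines the value of $F$.

3. **From the model to a protocol.** The players run the model for this graph on this query, each keeping the entire residual stream. They need to communicate only at the GLU of a memory layer. There Alice sends, for each token, the exact sum of the contributions of the hidden units assigned to even relations. Bob replies with the sum for odd relations. Both can then compute and round the layer's output.

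   Each number sent is a multiple of $2^{-2p}$ of magnitude at most $c^32^{2p}$, so it takes $O(p)$ bits. The protocol has $2\rho$ rounds and $O(\rho qdp)$ bits, and its transcript determines the value of $F$.

By Theorem B.7, a parallel decision tree computes $F$ with at most $2\rho$ rounds and $O(\rho qdp)$ queries. Lemma B.8 gives
$$\rho\Big(1+\frac{qdp}W\Big)=\Omega(D)=\Omega\Big(\frac q{\log^2c}\Big).$$
Since $W\ge E_q/12$, the theorem follows. ∎

*Proof of Corollary 5.4.* For the upper bound, use the constructions for the first two terms of Theorem 5.2 with $h=w=\Theta(p)$. They are copy-based by Proposition B.3, and $E\sqrt T=T\sqrt{E/R}$.

For the lower bound, let a copy-based family have $P$ parameters. If some layer has more than $c^3\ge qT$ hidden units, we are done. Otherwise Theorem 5.3 applies. Each memory layer has $\Omega(T+d^2)$ parameters, and $T+d^2\ge\max\{T,2d\sqrt T\}$. Together with $\rho\ge1$, this gives
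$$P=\Omega\big(\rho(T+d^2)\big)=\tilde\Omega\Big(T+\min\big\{qT,\;E_q\sqrt T/p\big\}\Big).$$
If $q\le R$, then $E_q=E$, and this is the claimed bound because $p=O(\log c)$. If $R<q\le T^{1/4}$, then $E_q\sqrt T=T^{3/2}/q\ge qT$. So $P=\tilde\Omega(qT)$, which is at least the claimed bound. ∎
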